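# Real-time nonlinear moving horizon estimation for large networks without an auxiliary observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when detectability alone makes nonlinear moving horizon estimation (MHE) possible in real time for large state dimensions. We consider bounded-degree networks of Lipschitz subsystems with finite-range coupling, additive disturbances and nodewise state constraints, which are exponentially detectable with size-independent constants. Suppose that the graphs have Property A, as lattices, trees and planar graphs do. Then a fixed number of sweeps of a block search solves the nonconvex MHE problem to within any prescribed factor $1+\gamma$ of its global optimum. The resulting estimator is robustly globally exponentially stable and needs no auxiliary observer, good initial guess or small-gain condition. Its gains, work per node and parallel computation time per sample are independent of the network size, although the last two are very large. Conversely, every graph class without Property A carries networks for which no estimator has both size-independent stability constants and size-independent parallel time. On the class of all graphs of a suitable bounded degree, size-independent stability constants cannot even be achieved in polynomial time, unless NP = RP.

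## I. Introduction

Moving horizon estimation reconstructs the state of a nonlinear system by fitting a trajectory to recent measurements. Exponential detectability guarantees robust stability if the horizon is long enough and the fitting problem is solved globally. That problem is nonconvex, however, and has to be solved within one sampling interval. The difficulty is greatest for spatially extended systems, where a generic global search takes time exponential in the state dimension. It is therefore important to know whether a detectable system has a robust estimator that can be computed in time.

*Related work.* Robust stability of optimal MHE under incremental input/output-to-state stability [2] is established in, e.g., [3], [4], and the effect of inexact minimization is studied in [5]. Guarantees for real-time iterations are local [6]. Schiller and Müller [1] obtain global robust stability for any number of solver iterations, by requiring that the cost not exceed that of a candidate solution. Their candidate comes from an auxiliary observer that is assumed to be robustly stable already; see also [7], [8]. The problem of computing a stable estimate is thereby passed to this observer.

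For networks, distributed estimators and detectability tests are commonly obtained from conditions on the coupling, such as small-gain conditions [9]–[11]. The analysis of local particle filters in [13] also requires weak interaction. Decay of sensitivity in graph-structured nonlinear programs [12] holds near a regular solution.

The closest earlier work is that of El Alaoui and Montanari [14]. They consider static Bayesian estimation of independent finite-valued labels, a small fraction of which is revealed. They show that local algorithms are nearly optimal on amenable graphs and can fail on random regular graphs. Their guarantees concern the average risk of a single problem. Robust exponential stability requires worst-case bounds that are proportional to the disturbances at every scale and that survive recursion in time.

*Contribution.* For the networks described in Section II, we prove three results.

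1. On graph classes with Property A, a fixed number of sweeps produces a $(1+\gamma)$-optimal MHE solution. This gives a robustly stable estimator with linear total work and constant parallel time per sample, together with spatially localized error bounds (Theorem 1).
2. Property A is necessary for constant parallel time with uniform stability constants. This holds for all estimators, even with unlimited processors and arbitrary wiring (Theorem 2 and Corollary 2).
3. For general bounded-degree graphs, uniformly stable estimation is NP-hard under randomized reductions, even if the Lipschitz and detectability constants are absolute constants (Theorem 3).

Approximation by small separators goes back to work such as [15], and its use in analyzing local search to [16], [17]. We show that detectability makes this argument work for continuous, possibly unbounded trajectories, with a relative error that is uniform over all noise levels. The step from near-optimality to stability follows the usual argument for discounted costs [3], [4].

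*Notation.* The Euclidean norm and the cardinality of a set are both written $|\cdot|$, and $\mathrm{wt}(z)$ is the number of nonzero entries of $z$. For a set $A$ of nodes of a graph, $A^{(k)}$ is the set of nodes within distance $k$ of $A$. For a vector $x=(x^i)$ indexed by nodes, $|x|_A^2=\sum_{i\in A}|x^i|^2$.

## II. Preliminaries and setup

### A. System description

Let $G$ be a finite graph with node set $V$ and degrees at most $\Delta\ge2$. A *network* on $G$ is a system

$$
x^i_{t+1}=f_i(x_t,u^i_t)+w^i_t,\qquad y^i_t=h_i(x_t,u^i_t)+v^i_t,\qquad i\in V, \tag{1}
$$

that satisfies Assumptions 1 and 2 below. The input $u_t\in\mathbb U$ is known, and the disturbances $w_t,v_t$ are unknown. We write $f,h$ for the stacked maps.

The state is known to lie in $\mathbb X=\prod_i\mathbb X_i$, where each $\mathbb X_i$ is nonempty and closed, but not necessarily convex or bounded. Let $\mathrm p$ map each component to a nearest point of $\mathbb X_i$. By the triangle inequality,

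$$
|\mathrm p(a)-x|\le2|a-x|\qquad\text{for all } a \text{ and all } x\in\mathbb X. \tag{2}
$$

Given a coupling range $r\ge1$, we abbreviate $A^+=A^{(r)}$, $i^+=\{i\}^+$ and $\nu=(\Delta+1)^r$. Thus $|i^+|\le\nu$.

**Assumption 1.** The vectors $x^i,u^i,y^i$ have dimension at most $d$. For all $i\in V$, $x,\chi\in\mathbb X$ and $u\in\mathbb U$,

$$
|f_i(x,u^i)-f_i(\chi,u^i)|^2+|h_i(x,u^i)-h_i(\chi,u^i)|^2\le L^2|x-\chi|^2_{i^+}.
$$

**Assumption 2 (Exponential detectability).** There are $c\ge1$ and $\eta\in(0,1)$ with the following property. For any input sequence and any sequences $(x_t),(\chi_t)$ in $\mathbb X$, set $w_t=x_{t+1}-f(x_t,u_t)$ and $\omega_t=\chi_{t+1}-f(\chi_t,u_t)$. Then, for all $t\ge0$,

$$
|x_t-\chi_t|\le c\eta^t|x_0-\chi_0|+c\sum_{\tau=1}^t\eta^\tau\Big(|w_{t-\tau}-\omega_{t-\tau}|+|h(x_{t-\tau},u_{t-\tau})-h(\chi_{t-\tau},u_{t-\tau})|\Big).
$$

Assumption 2 is the e-IOSS property of [1, Def. 1] for additive disturbances. It concerns only the overall system. Individual nodes need not be detectable, and the coupling need not be weak. We call $(\Delta,d,r,L,c,\eta)$ the *network constants*.

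**Definition 1 (RGES).** An estimator is robustly globally exponentially stable with constants $C\ge1$ and $\lambda\in(0,1)$ if, for every $\hat x_0\in\mathbb X$ and every trajectory of (1) in $\mathbb X$, the error $e_t=x_t-\hat x_t$ satisfies

$$
|e_t|\le C\lambda^t|e_0|+C\sum_{\tau=1}^t\lambda^\tau\big(|w_{t-\tau}|+|v_{t-\tau}|\big),\qquad t\ge0.
$$

### B. Moving horizon estimation problem

Fix a horizon $N\ge1$ and a discount factor $\sigma\in(\eta,1)$. At time $t\ge1$, let $M=\min\{t,N\}$ and take the prior $\bar x=\hat x_{t-M}$. We index the data in the window by $k=0,\dots,M-1$. For $\chi=(\chi_0,\dots,\chi_M)\in\mathbb X^{M+1}$, the discounted least squares cost is

$$
J(\chi)=\sigma^{2M}|\chi_0-\bar x|^2+\sum_{k=0}^{M-1}\sigma^{2(M-k)}\Big(|\chi_{k+1}-f(\chi_k,u_k)|^2+|y_k-h(\chi_k,u_k)|^2\Big). \tag{3}
$$

Let $\rho_i(\chi)$ collect the weighted residuals in (3) that belong to node $i$. With $J_i=|\rho_i|^2$ and $\rho=(\rho_i)_i$, we have $J=\sum_iJ_i=|\rho|^2$. Trajectories are measured by

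$$
\|\chi\|_A^2=\sum_{k=0}^M\sigma^{2(M-k)}|\chi_k|_A^2,\qquad \|\chi\|=\|\chi\|_V .
$$

**Lemma 1.** Let $\ell=\sqrt{2+2L^2}$ and $\kappa=\sqrt2\,c/(1-\eta/\sigma)$. For all $\chi,\xi\in\mathbb X^{M+1}$,

$$
|\rho_i(\chi)-\rho_i(\xi)|\le\ell\|\chi-\xi\|_{i^+},\qquad |\rho(\chi)-\rho(\xi)|\le\ell\sqrt\nu\,\|\chi-\xi\|, \tag{4}
$$

$$
\|\chi-\xi\|\le\kappa\,|\rho(\chi)-\rho(\xi)|. \tag{5}
$$

*Proof.* By Assumption 1 and $\sigma<1$,

$$
|\rho_i(\chi)-\rho_i(\xi)|^2\le2\|\chi-\xi\|_{\{i\}}^2+2L^2\|\chi-\xi\|_{i^+}^2 .
$$

This gives the first bound in (4). Summing over $i$ gives the second.

For (5), let $s_0=\sigma^M|\chi_0-\xi_0|$. Let $s_{k+1}$ be the sum of the norms of the differences between the weighted process residuals and between the weighted output residuals at stage $k$. Then $\sum_ks_k^2\le2|\rho(\chi)-\rho(\xi)|^2$, and Assumption 2 yields

$$
\sigma^{M-k}|\chi_k-\xi_k|\le c\sum_{j=0}^k(\eta/\sigma)^{k-j}s_j .
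$$

Young's convolution inequality gives (5). ∎

In particular, $J$ is continuous and coercive, so it attains its minimum $J^*$.

### C. Graph classes and computation time

**Definition 2 (Property A).** A class $\mathcal G$ of finite graphs with degrees at most $\Delta$ has Property A if, for each $\varepsilon>0$, there is an integer $K(\varepsilon)$ such that the following holds. For every $G\in\mathcal G$ and all node weights $a_i\ge0$, there is $Y\subseteq V$ with $\sum_{i\in Y}a_i\le\varepsilon\sum_{i\in V}a_i$ such that every component of $G-Y$ has at most $K(\varepsilon)$ nodes.

This is the separator form of Yu's property [18], also called weighted hyperfiniteness; see [19]. For subgraphs of $\mathbb Z^s$, remove the nodes that have some coordinate in a given residue class modulo $\lceil s/\varepsilon\rceil$. The lightest choice of residue class shows that $K(\varepsilon)=\lceil s/\varepsilon\rceil^s$ works. Bounded-degree planar graphs and classes of uniformly subexponential volume growth also have Property A [19].

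Call a nonempty graph $H$ *$(\varepsilon,K)$-expanding* if at least $\varepsilon|S|$ edges of $H$ leave every set $S$ of at most $K$ nodes. The next lemma is Elek's theorem [19, Thm. 1], applied to the disjoint union of the graphs in $\mathcal G$.

**Lemma 2.** If $\mathcal G$ does not have Property A, then there is $\varepsilon\in(0,1]$ such that, for every $K$, some $G\in\mathcal G$ has an $(\varepsilon,K)$-expanding subgraph.

To measure computation time, we put $b=d(\nu+1)$. Every component of $f_i$, $h_i$ and $\mathrm p$ is then a function of at most $b$ real numbers.

**Definition 3 (Latency and work).** An estimator has *latency* $q$ if it can be executed as follows on any number of real registers. Initially, each register holds a constant or a component of $\hat x_0$. At time $t$, the components of $u_t,y_t$ are written to input registers. Then $q$ parallel rounds take place, in each of which any register may be overwritten by a function of at most $b$ registers. Afterwards, designated registers hold $\hat x_{t+1}$. The functions and the wiring may depend on the network, the time and the round, but not on the data. The *work* is the number of overwrites per sample.

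Our estimator uses only model evaluations, projections, arithmetic, square roots and comparisons, and it communicates only over bounded distances in $G$. The latency lower bound holds without these restrictions.

## III. Candidate solution: block search

Throughout this section, $G$ belongs to a class with Property A. We start from the projected nominal trajectory

$$
\tilde\chi_0=\bar x,\qquad \tilde\chi_{k+1}=\mathrm p(f(\tilde\chi_k,u_k)), \tag{6}
$$

which uses no measurements, and improve it on small groups of nodes. For a tolerance $\theta\in(0,1/4]$, set

$$
\varepsilon=\frac{\theta}{54\nu^3\ell^2\kappa^2},\qquad K=K(\varepsilon),\qquad \delta=\frac{\theta}{24\ell\nu^2},\qquad R_0^2=\frac{12\kappa^2}{\theta}. \tag{7}
$$

A *block* is a connected set of at most $K$ nodes. For each block $B$, fix a finite set $Q_B\ni0$ of trajectory displacements supported on $B$. We require that every displacement supported on $B$ with $\|\cdot\|\le R_0$ lie within distance $\delta$ of $Q_B$. A grid provides such a set, with size bounded in terms of $d,K,N$ and $R_0/\delta$.

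Given $\chi$, define

$$
s_B^2=\sum_{i\in B^+}J_i(\chi),\qquad g_B(\chi)=J(\chi)-\min_{z\in Q_B}J\big(\mathrm p(\chi+s_Bz)\big)\ge0,
$$

where $\mathrm p$ acts at each stage. The trajectories $\mathrm p(\chi+s_Bz)$ are the *trial points* of $B$. They agree with $\chi$ outside $B$, so computing $g_B$ involves only the residuals in $B^+$.

Distinct blocks *conflict*, written $B\sim B'$, if $B^+\cap B'^+\ne\emptyset$. A block can be traversed from any of its nodes by a walk of length at most $2K$. Hence each node lies in at most $(\Delta+1)^{2K}$ blocks, and each block has at most

$$
D=K\nu^2(\Delta+1)^{2K}
$$

conflicts. Offline, we greedily color the blocks with $D+1$ colors so that conflicting blocks have different colors.

**Algorithm 1 (Suboptimal MHE by block search).** At each time $t\ge1$:

1. Set $\chi=\tilde\chi$.
2. Repeat the following *sweep* $m$ times.
   - For every block $B$, compute $g_B(\chi)$ and a best trial point, breaking ties in a fixed order.
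   - Declare $B$ eligible if $2Dg_B\ge\sum_{B'\sim B}g_{B'}$.
   - Go through the colors in order. Select each eligible block that conflicts with no previously selected block.
   - On every selected block, replace $\chi$ by that block's best trial point.
3. Output $\hat x_t=\chi_M$.

The analysis rests on three lemmas. The first bounds the initial cost.

**Lemma 3.** Let $\Lambda=2(L\sqrt\nu+1)/\sigma$ and $\Gamma=(1+2\ell\sqrt\nu\,\Lambda^N)^2$. Then $J(\tilde\chi)\le\Gamma J^*$.

*Proof.* Let $\xi$ be a minimizer and $d_k=\sigma^{M-k}|\xi_k-\tilde\chi_k|$. Then $d_0\le\sqrt{J^*}$. By (2) and Assumption 1,

$$
d_{k+1}\le\frac2\sigma\big(\sqrt{J^*}+L\sqrt\nu\,d_k\big).
$$

Thus $d_k\le\Lambda^k\sqrt{J^*}$. Since $\Lambda\ge2$, it follows that $\|\xi-\tilde\chi\|\le2\Lambda^N\sqrt{J^*}$. Now apply (4). ∎

The second lemma shows that the blocks together detect almost all of the global optimality gap.

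**Lemma 4.** For every $\chi\in\mathbb X^{M+1}$,

$$
\sum_Bg_B(\chi)\ge(1-\theta)J(\chi)-J^*. \tag{8}
$$

*Proof. Part I: choice of a separator.* Write $J=J(\chi)$ and let $\xi$ be a minimizer. By (5), $\|\chi-\xi\|^2\le4\kappa^2J$. Define

$$
\bar a_i=J_i(\chi)+2\ell^2\|\chi-\xi\|_{i^+}^2,\qquad a_j=\sum_{i\in j^+}\bar a_i .
$$

Then $\sum_i\bar a_i\le9\nu\ell^2\kappa^2J$ and $\sum_ja_j\le9\nu^2\ell^2\kappa^2J$. Definition 2 provides a set $Y$ such that the components of $G-Y$ are blocks and

$$
\sum_{i\in Y^+}\bar a_i\le\sum_{j\in Y}a_j\le9\varepsilon\nu^2\ell^2\kappa^2J. \tag{9}
$$

Let $\mathcal B$ be the set of these components. Since all $g_B$ are nonnegative, it suffices to prove (8) with the sum restricted to $\mathcal B$.

*Part II: exchange with the minimizer.* For $B\in\mathcal B$, let $\chi^{[B]}$ equal $\xi$ on $B$ and $\chi$ elsewhere. This trajectory is feasible because $\mathbb X$ is a product. Put

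$$
\hat g_B=J(\chi)-J(\chi^{[B]})=\sum_{i\in B^+}\big(J_i(\chi)-J_i(\chi^{[B]})\big).
$$

If $i\notin Y^+$, the connected set $i^+$ avoids $Y$ and so lies in a single component. Node $i$ therefore contributes exactly $J_i(\chi)-J_i(\xi)$ to $\sum_{\mathcal B}\hat g_B$. If $i\in Y^+$, it contributes to at most $\nu$ terms, and by (4) each contribution is at least $-\bar a_i$. Using $J_i(\chi)\le\bar a_i$, (9) and (7), we obtain

$$
\sum_{B\in\mathcal B}\hat g_B\ge J-J^*-(\nu+1)\sum_{i\in Y^+}\bar a_i\ge\Big(1-\frac\theta3\Big)J-J^*. \tag{10}
$$

*Part III: finitely many trial points.* We claim that

$$
g_B\ge\hat g_B-8\ell\sqrt\nu\,\delta s_B^2-\|\chi-\xi\|_B^2/R_0^2. \tag{11}
$$

This is clear if $\hat g_B\le0$. It is also clear if $\|\chi-\xi\|_B>R_0s_B$, because $\hat g_B\le s_B^2$.

In the remaining case, the choice of $Q_B$ and (2) give a trial point within distance $2\delta s_B$ of $\chi^{[B]}$. By (4), the residuals of these two trajectories differ by at most $2\ell\sqrt\nu\,\delta s_B$. Since $\hat g_B>0$, the residual of $\chi^{[B]}$ on $B^+$ has norm at most $s_B$. The cost of the trial point therefore exceeds $J(\chi^{[B]})$ by at most

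$$
(4\ell\sqrt\nu\,\delta+4\ell^2\nu\delta^2)s_B^2\le8\ell\sqrt\nu\,\delta s_B^2,
$$

which proves (11).

Finally, $\sum_{\mathcal B}s_B^2\le\nu J$ and $\sum_{\mathcal B}\|\chi-\xi\|_B^2\le4\kappa^2J$. By (7), each of the two loss terms in (11) sums to at most $\theta J/3$. Together with (10), this gives (8). ∎

The third lemma shows that a sweep realizes a fixed share of this improvement without any global comparison.

**Lemma 5.** One sweep decreases $J$ by at least $\beta\sum_Bg_B$, where $\beta=1/(4D+2)$.

*Proof.* The gains of the ineligible blocks sum to at most

$$
\frac1{2D}\sum_B\sum_{B'\sim B}g_{B'}\le\frac12\sum_Bg_B .
$$

Every eligible block is selected or conflicts with a selected block. Since selected blocks are eligible,

$$
\frac12\sum_Bg_B\le\sum_{B\text{ eligible}}g_B\le(1+2D)\sum_{B\text{ selected}}g_B .
$$

The selected blocks affect disjoint sets of residuals, so their gains add. ∎

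We can now state the first main result.

**Theorem 1.** Let $\mathcal G$ have Property A. Fix the network constants, a rate $\lambda\in(\eta,1)$ and an accuracy $\gamma\in(0,1]$. Set $\sigma=(\eta+\lambda)/2$, $C=3\kappa$ and $\theta=\gamma/4$, and fix integers $N,m$ with

$$
C\sigma^N\le\lambda^N,\qquad m\ge(8D+4)\ln(2\Gamma/\gamma).
$$

There are numbers $R$ and $q$, depending only on these choices and on the function $K(\cdot)$, such that Algorithm 1 has the following properties for every network with these constants on any $G\in\mathcal G$.

(i) At every time, it returns a feasible trajectory with $J(\chi)\le(1+\gamma)J^*$.

(ii) Its latency is at most $q$, and its work is at most $q|V|$.

(iii) It is RGES with constants $C,\lambda$. More precisely, for every $A\subseteq V$ and $t\ge0$,

$$
|e_t|_A\le C\lambda^t|e_0|_{A^{(Rt)}}+C\sum_{\tau=1}^t\lambda^\tau\big(|w_{t-\tau}|_{A^{(R\tau)}}+|v_{t-\tau}|_{A^{(R\tau)}}\big). \tag{12}
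$$

*Proof. Part I: near-optimality.* Let $E_j$ be the cost after $j$ sweeps minus $J^*/(1-\theta)$. Lemmas 4 and 5 give $E_{j+1}\le(1-\beta(1-\theta))E_j$. By Lemma 3,

$$
E_m\le e^{-\beta m/2}\,\Gamma J^*\le\gamma J^*/2 .
$$

Since $1/(1-\theta)\le1+\gamma/3$, this proves (i).

*Part II: computation.* The simulation (6) takes at most $N$ local steps. A sweep consists of $D+O(1)$ stages. In each stage, every block performs a bounded number of operations on values held within bounded distance. There are at most $(\Delta+1)^{2K}|V|$ blocks, which proves (ii). It also follows that there is a size-independent $R$ such that the output at node $i$ depends only on the priors, window data and maps of the nodes in $\{i\}^{(R)}$.

*Part III: one window.* Fix $A$. At every node $i\notin A^{(R)}$, modify the problem as follows. Replace the prior by the true state, subtract the true noise from the measurements, and add the true disturbance $w^i_k$ to $f_i$ at stage $k$ as a known offset.

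These changes add constants to $\rho$, so (4) and (5) are unaffected. Lemmas 3–5 and Part I therefore hold for the modified problem, with the offsets included in (6). By Part II, its output $\chi'$ satisfies $\chi'_M=\hat x_t$ on $A$.

Let $J'$ be the modified cost and $x$ the true trajectory in the window. Since $J'(\chi')\le2J'(x)$, inequality (5) gives

$$
|e_t|_A\le\|\chi'-x\|\le(1+\sqrt2)\kappa\sqrt{J'(x)} .
$$

The modified residuals of $x$ vanish outside $A^{(R)}$. Hence

$$
|e_t|_A\le C\sigma^M|e_{t-M}|_{A^{(R)}}+C\sum_{\tau=1}^M\sigma^\tau\big(|w_{t-\tau}|_{A^{(R)}}+|v_{t-\tau}|_{A^{(R)}}\big). \tag{13}
$$

*Part IV: recursion.* Inequality (12) is trivial for $t=0$ and follows from (13) for $1\le t\le N$. For $t>N$, use $C\sigma^N\le\lambda^N$ in (13), and apply the induction hypothesis at time $t-N$ to the set $A^{(R)}$. Since $(A^{(R)})^{(R\tau)}\subseteq A^{(R(\tau+N))}$, this gives (12). The choice $A=V$ gives RGES. ∎

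If every node is disturbed, the Euclidean norms of the disturbances grow with the network. The localized bound then gives more information.

**Corollary 1.** Suppose that balls of radius $k$ in graphs of $\mathcal G$ have at most $\mathcal V(k)=e^{o(k)}$ nodes. In the setting of Theorem 1, for every $\lambda'\in(\lambda,1)$, the bound of Definition 1 holds in the norm $\max_i|x^i|$, with rate $\lambda'$ and gain

$$
C'=C\sup_{t\ge0}\,(\lambda/\lambda')^t\sqrt{\mathcal V(Rt)}<\infty .
$$

*Proof.* Take $A=\{i\}$ in (12), and use $|x|_{A^{(k)}}\le\sqrt{\mathcal V(k)}\max_j|x^j|$. ∎

**Remark 1.** The Euclidean RGES bound uses only $J(\chi)\le2J^*$. The output of Algorithm 1 can therefore serve as the candidate in the cost decrease condition of [1]: any solver may continue from it for any number of iterations, provided that it stays feasible and does not raise the cost. Moreover, by Lemma 4, *every* trajectory that cannot be improved on a single block is $(1+\gamma)$-optimal. The required block size is independent of both the horizon and the network size.

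## IV. Lower bounds

We now show that the graph condition cannot be dropped. Both lower bounds already hold without disturbances.

### A. From Boolean checks to networks

**Lemma 6.** Suppose that each node of $G$ carries at most $k$ bits and owns at most $k$ Boolean functions $\psi_a(z,u)$, called *checks*. Each check involves a fixed set of at most $k$ bits within distance $r$ of its owner. The scalar input $u$ is common to all nodes and ranges over a finite set. Suppose that for each $u$ there is a set $I(u)$ of bits such that, for all Boolean $z,z'$,

$$
|\{i\in I(u):z_i\ne z_i'\}|\le c_1\,\mathrm{wt}\big(\psi(z,u)-\psi(z',u)\big). \tag{14}
$$

Then there is a network on $G$, with constants depending only on $\Delta,k,r,c_1$, that has one state coordinate in $[0,1]$ for each bit. Its map $f(\cdot,u)$ keeps the coordinates in $I(u)$ and sets the others to zero. At Boolean states, its outputs consist of the checks and of constants.

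*Proof.* Let $\phi(x)=\min\{x,1-x\}$ and $s(x)=\min\{1,\max\{0,2x-\tfrac12\}\}$. We use the following outputs:

- for each bit $i$, the values $\cos2\pi x_i$ and $\sin2\pi x_i$;
- for each check, its multilinear extension evaluated at $(s(x_i))_i$;
- for each check and all bits $i,j$ in it, including $i=j$, the values $\phi(x_j)$ and $\phi(x_j)x_i$.

Assumption 1 and the assertion about Boolean states are immediate.

For Assumption 2, take states $x,x'$ and let $E=\{i:|x_i-x_i'|\ge\frac12\}$. Let $z$ be a rounding of $x$, and obtain $z'$ from $z$ by flipping the bits in $E$. Consider a check that differs at $z$ and $z'$. It contains some $i\in E$.

If $\phi(x_j),\phi(x_j')<\frac14$ for all of its bits $j$, then $s(x_j)=z_j$ and $s(x'_j)=z'_j$ for these bits, so its multilinear output changes by one. Otherwise we may assume that $\phi(x_j)\ge\frac14$ for some $j$, and then

$$
\tfrac18\le\phi(x_j)|x_i-x_i'|\le|\phi(x_j)x_i-\phi(x_j')x_i'|+|\phi(x_j)-\phi(x_j')| .
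$$

In both cases, this check contributes at least $1/128$ to $|h(x,u)-h(x',u)|^2$.

For $i\notin E$, the pair of trigonometric outputs changes by at least $4|x_i-x_i'|$. Together with (14), this yields

$$
|f(x,u)-f(x',u)|^2\le(128c_1+1)\,|h(x,u)-h(x',u)|^2 .
$$

Assumption 2 follows with $\eta=1/2$ and $c=2\sqrt{128c_1+1}$. ∎

### B. Latency

We construct local measurements that jointly determine the state robustly, while any small subset of them reveals nothing about a given node. Let $\mathbb F$ be the field with 16 elements. Extracting bounded-range subgraphs of large girth from expanders is the subject of [20]; here we also need robust injectivity.

**Lemma 7.** For all $\Delta\ge2$ and $\varepsilon\in(0,1]$, there are $r$ and $\alpha>0$ with the following property. Let $H$ be $(\varepsilon,K)$-expanding with degrees at most $\Delta$, and let $K^\alpha>4$. Then there are a nonempty node set $U$ and a matrix $W$ over $\mathbb F$, with columns indexed by $U$, such that:

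(a) each row has three nonzero entries, all within distance $r$ of a node that owns the row, and each node owns at most ten rows;

(b) $\mathrm{wt}(Wz)\ge\mathrm{wt}(z)$ for all $z\in\mathbb F^U$;

(c) any set of fewer than $K^\alpha/4$ rows, together with any one unit vector, is linearly independent.

*Proof. Part I: return probabilities.* Let $H$ have $n$ nodes and Laplacian $\mathcal L$. The matrix $P=I-\mathcal L/(2\Delta)$ is symmetric, stochastic and positive semidefinite. Let $\varphi$ be supported on at most $K$ nodes. Integrating the expansion inequality over the level sets of $\varphi^2$ and applying the Cauchy–Schwarz inequality gives

$$
\varepsilon|\varphi|^2\le\sum_{\text{edges }ij}|\varphi_i^2-\varphi_j^2|\le(\varphi^\top\mathcal L\varphi)^{1/2}(2\Delta|\varphi|^2)^{1/2}.
$$

Hence every principal submatrix of $P$ of order at most $K$ has norm at most $\mu=1-\varepsilon^2/(4\Delta^2)$.

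Choose $r$ with $60\mu^r\le1/4$, and set

$$
\alpha=\frac1{2r\log_2(\Delta+1)},\qquad l_0=\lfloor2\alpha\log_2K\rfloor\ge4 .
$$

A closed walk of length $j\le2rl_0$ stays in a ball with at most $(\Delta+1)^{rl_0}\le K$ nodes. Consequently,

$$
\operatorname{tr}P^j\le n\mu^j\qquad\text{for }j\le2rl_0. \tag{15}
$$

*Part II: random triples.* Each node $i$ independently draws ten triples $(i,j,k)$, where $j$ and $k$ are independent with law $P^r(i,\cdot)$. Each of the three slots of a triple receives an independent uniform coefficient in $\mathbb F\setminus\{0\}$. A triple thus defines a linear form in $z$ with three terms.

An *$l$-cycle* is a sequence of $l$ distinct triples, each with an entry slot and a different exit slot, such that each exit node is the next entry node, cyclically. In particular, a triple with a repeated node forms a 1-cycle. Summing over the six ordered pairs of slots and using independence, the expected number of $l$-cycles is at most

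$$
\operatorname{tr}\,(40P^r+20P^{2r})^l\le n(60\mu^r)^l\le n4^{-l}\qquad(l\le l_0),
$$

where we used (15). By Markov's inequality, with probability at least $2/3$ there are at most $n$ cycles of length at most $l_0$.

Let $z$ have no zero entry. Say that a triple *exposes* $z$ if no nonempty subsum of its three terms vanishes at $z$. There are four subsums with at least two terms, and each vanishes with probability at most $1/15$. So the $10n$ triples expose $z$ independently, each with probability at least $11/15$. By Hoeffding's inequality and a union bound, the probability that some such $z$ is exposed by fewer than $2n$ triples is at most

$$
15^n\exp\big(-20n(8/15)^2\big)<1/3 .
$$

Fix an outcome with both good properties, and delete one triple from each cycle of length at most $l_0$. No such cycle remains, and every $z$ without zero entries is still exposed by at least $n$ triples.

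*Part III: pruning.* Start with $U$ equal to the node set of $H$. Suppose that some $z\ne0$ supported in $U$ gives a nonzero value to fewer than $\mathrm{wt}(z)$ of the triples contained in $U$. Remove its support from $U$, and repeat as long as possible.

Assume that this empties $U$. The removed vectors $z^{(1)},z^{(2)},\dots$ have disjoint supports, so their sum $z$ has no zero entry. Consider a triple that exposes $z$, and let $j$ be the first stage at which one of its nodes is removed. Just before that removal, the triple is contained in $U$. Its value at $z^{(j)}$ is a nonempty subsum of its terms at $z$, and is therefore nonzero. Thus fewer than $\sum_j\mathrm{wt}(z^{(j)})=n$ triples expose $z$, a contradiction.

Hence the final $U$ is nonempty. The triples contained in it form a matrix $W$ that satisfies (a) and (b).

*Part IV: independence.* Suppose that a combination of a nonempty set $S$ of rows, with all coefficients nonzero, has at most one nonzero entry. Then every node met by $S$, with at most one exception, lies in at least two rows of $S$.

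Root the bipartite incidence graph of $S$ at the exceptional node, or at any of its nodes if there is none. This graph has no cycle of length at most $2l_0$, so it is a tree up to depth $l_0-1$. Above that depth, each row has two children and each node has at least one. Therefore

$$
|S|\ge2^{\lfloor(l_0-2)/2\rfloor}\ge K^\alpha/4,
$$

which proves (c). ∎

**Theorem 2.** For all $\Delta\ge2$ and $\varepsilon\in(0,1]$, there are $\alpha>0$ and network constants with the following property. Every graph with degrees at most $\Delta$ and an $(\varepsilon,K)$-expanding subgraph carries a network with these constants, for which every estimator that is RGES with constants $C,\lambda$ has latency

$$
q\ge\frac{\alpha\ln K-\ln4}{t_0\ln b},\qquad\text{where } t_0=\min\{t:C\lambda^t<1\}. \tag{16}
$$

*Proof.* Take $r,\alpha$ from Lemma 7. The bound is trivial unless $K^\alpha>4$, so we may take $U,W$ from that lemma. Represent each element of $\mathbb F$ by four bits, so that each row of $W$ gives four checks. By (b), condition (14) holds with $c_1=4$, where $I$ consists of the bits in $U$ and there is no input. Lemma 6 provides the network.

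Let $w=v=0$. On $U$, choose $x_0$ uniformly among the Boolean states, and set all coordinates of $\hat x_0$ to $1/2$. Elsewhere, set $x_0=\hat x_0=0$. Then $x_t=x_0$ for all $t$, and $|e_0|^2=|U|$.

By induction over the rounds, each coordinate of $\hat x_{t_0}$ is a function of a fixed set of at most $b^{qt_0}$ scalar measurements. Each measurement is a constant or one bit of the value of a row. If (16) fails, then $b^{qt_0}<K^\alpha/4$. By (c), every coordinate of $\hat x_{t_0}$ on $U$ is then independent of the bit that it estimates, and so has mean square error at least $1/4$. Hence

$$
\mathbb E|e_{t_0}|^2\ge|U|=|e_0|^2 .
$$

This contradicts $|e_{t_0}|\le C\lambda^{t_0}|e_0|<|e_0|$. ∎

On a family of expanders, we may take $K=\lfloor|V|/2\rfloor$, so the latency is $\Omega(\log|V|)$. In general, we obtain an exact characterization.

**Corollary 2.** For a class $\mathcal G$ of finite graphs with degrees at most $\Delta$, the following are equivalent.

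(i) $\mathcal G$ has Property A.

(ii) For every choice of network constants, there are $q,C,\lambda$ such that every network with these constants on a graph in $\mathcal G$ has an estimator of latency $q$ that is RGES with constants $C,\lambda$.

*Proof.* Theorem 1 shows that (i) implies (ii). If (i) fails, Lemma 2 and Theorem 2 give networks with fixed constants for which $K$ in (16) is arbitrarily large. ∎

### C. Total computation time

Theorem 2 does not exclude a polynomial-time estimator for all bounded-degree networks. To rule this out, we work in the Turing model and use four known results. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ in the proof below are absolute.

**(F1) Expanders** [21]. Bounded-degree multigraphs of every size can be constructed in polynomial time with the following two properties. In every 0/1 labeling, the number of edges with unequal ends is at least the number of minority labels. Any two vertex sets of at least a prescribed positive density are joined by a number of edges proportional to the size of the graph.

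**(F2) Expander codes** [22], [23]. There is $\delta_0>0$ such that, for each message length, one can construct in polynomial time a systematic binary linear code $\mathrm{Enc}$ whose length $m$ is at most proportional to the message length. Its parity-check matrix has bounded row and column weights. Every word of weight $j\le\delta_0m$ violates $\Omega(j)$ parity checks. A fixed fraction of errors can be corrected in polynomial time.

**(F3) Proofs of proximity** [24]–[26]. Fix $\delta_1>0$. A circuit $\Phi$ with $m$ input bits can be transformed in polynomial time into a list $\Psi$ of constraints of bounded arity on the input $a$ and on auxiliary bits $\pi$. If $\Phi(a)=1$, then a string $\pi(a)$, computable in polynomial time, satisfies all constraints together with $a$. If $a$ differs from every satisfying input in at least $\delta_1m$ positions, then every pair $(a,\pi)$ violates a fixed positive fraction of the constraints.

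**(F4) Unique solutions** [27]. If a polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one, then NP = RP.

The idea is to store a chain of encoded proofs in the state, each certifying the previous one. A layer that is far from correct triggers alarms that reveal it, which gives detectability. The correct state produces no informative output.

**Theorem 3.** There are absolute network constants with the following property. Consider the networks from Lemma 6 that have these constants, described by their checks and the sets $I(u)$. Suppose that a deterministic algorithm, given such a description and rational data $\hat x_0,(u_k,y_k)_{k<t}$, computes $\hat x_t$ in time polynomial in its input length. If the resulting estimator is RGES with constants $C,\lambda$ that do not depend on the network, then NP = RP.

*Proof. Part I: balanced constraints.* We use (F3) with $\delta_1=\delta_0/8$. We may assume that $\Psi$ has $p\ge m$ constraints and $O(p)$ auxiliary bits, that each input bit occurs in $O(p/m)$ constraints, and that each auxiliary bit occurs in $O(1)$ constraints.

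This follows by the degree reduction of [28]. Start from (F3) for $\delta_1/2$, and repeat the list until its length $p'$ is a multiple of $m$. Replace each occurrence of a variable by a new auxiliary copy. Give each input bit $p'/m$ further copies, each required to equal it. Finally, require equality along an expander on the copies of each variable. If at most $\zeta p'$ of the new constraints are violated, then the majority values violate at most $\zeta p'$ old constraints and differ from $a$ in at most $\zeta m$ input positions. For a small absolute $\zeta$, this is impossible when $a$ is at distance at least $\delta_1m$ from every satisfying input.

*Part II: a chain of proofs.* Let a circuit with exactly one satisfying assignment $a^*$ be given, and fix an integer $T\ge1$. Put $z_0^*=\mathrm{Enc}(a^*)$, and let $\Phi_0$ be a circuit that accepts exactly this word.

For $k=0,\dots,T-1$, let $\Psi_k$ and $\pi_k(\cdot)$ be obtained from $\Phi_k$ as in Part I, and put

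$$
z_{k+1}^*=\mathrm{Enc}\big(z_k^*,\pi_k(z_k^*)\big).
$$

Let $\Phi_{k+1}$ read the message $(a,\pi)$ from its input, and verify that the input equals $\mathrm{Enc}(a,\pi)$, that $\Phi_k(a)=1$, and that $\pi=\pi_k(a)$. This circuit accepts exactly $z_{k+1}^*$. For fixed $T$, all these circuits can be built in polynomial time without knowing $a^*$.

Let $m_k$ be the length of $z_k^*$ and $p_k$ the number of constraints in $\Psi_k$. Since the code is systematic, $\Psi_k$ constrains positions of the $k$th and $(k+1)$th words. Also, $m_{k+1}=O(p_k)$.

*Part III: the checks.* Let $n_0$ be the product of all $m_k$ and $p_k$. We use layers $0,\dots,T$, each with $n_0$ nodes carrying one bit. Layer $k$ holds $n_0/m_k$ copies of a word of length $m_k$. Its *target* is the corresponding repetition of $z_k^*$. For each $k<T$, introduce four kinds of checks:

1. in layers $k$ and $k+1$, the sum modulo two along each edge of an expander on the copies of each position;
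2. the parity checks of the code on each copy of the word in layer $k$;
3. $n_0/p_k$ copies of the violation indicator of each constraint in $\Psi_k$, with the occurrences of each position spread evenly over its copies;
4. the product of an *alarm*, meaning a check of kind 1 or 3, with a bit of layer $k$, along each edge of an expander between the $\Theta(n_0)$ alarms and the $n_0$ bits.

By Parts I and II, each bit occurs in $O(1)$ checks, and each check has bounded arity. Assign each check to one of its nodes, and join nodes that share a check. The resulting graph has bounded degree, independently of $T$. The checks with index $k$ all vanish when layers $k$ and $k+1$ hold their targets.

*Part IV: detectability.* We claim that the number of differences between two Boolean states $z,z'$ in layer $k$ is at most a constant times the number of checks with index $k$ on which they differ. Let $e$ be their sum modulo two in layer $k$.

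First suppose that $\mathrm{wt}(e)\le\delta_0n_0/2$. Let $A_1,A_2$ count the differing checks of kinds 1 and 2, which are linear. Let $\bar e$ be the word of majority values of $e$ over the copies. By (F1), $e$ differs from the repetition of $\bar e$ in at most $A_1$ places. This repetition therefore violates $O(A_1+A_2)$ parity checks. Moreover, $\mathrm{wt}(\bar e)\le\delta_0m_k$. By (F2), the repetition has weight $O(A_1+A_2)$, and so does $e$.

Now suppose that $\mathrm{wt}(e)>\delta_0n_0/2$. One of the states, say $z$, differs from the target of layer $k$ in more than $\delta_0n_0/4$ places. Let $A$ count the alarms of kind 1 that equal one at $z$. If $A\le\delta_0n_0/8$, the majority word of layer $k$ differs from $z_k^*$ in at least $\delta_1m_k$ positions. The repeated majority words of layers $k$ and $k+1$ then violate $\Omega(n_0)$ constraints of kind 3, so $z$ violates $\Omega(n_0)-O(A)$ of them. In either case, $\Omega(n_0)$ alarms equal one at $z$.

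By (F1), applied with these absolute densities, $\Omega(n_0)$ edges of kind 4 join such an alarm to a bit in the support of $e$. On each of these edges, either the alarm or the product differs between $z$ and $z'$. Since degrees are bounded, $\Omega(n_0)$ checks differ. This proves the claim.

For $u\in\{0,\dots,T\}$, let $I(u)$ consist of the layers $k<u$, and replace all checks with index $k\ge u$ by zero. Summing the claim over $k<u$ gives (14) with an absolute $c_1$. Lemma 6 yields a network whose constants are independent of $T$ and of the circuit.

*Part V: the reduction.* Start all layers at their targets. Take $w=v=0$, $\hat x_0=0$, and $u_t=T-t$ for $t<T$. At time $t$, layers $0,\dots,T-t$ still hold their targets, so all checks vanish. The measurements up to time $T-1$ are therefore known constants, and we can supply them to the algorithm. By RGES,

$$
|x_T-\hat x_T|^2\le C^2\lambda^{2T}(T+1)n_0 .
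$$

Round layer 0 of $\hat x_T$ and take majorities over the copies. Each wrong position accounts for squared error at least $n_0/(8m_0)$. The fraction of wrong positions is thus at most $8C^2\lambda^{2T}(T+1)$.

Choose $T$, depending only on $C$ and $\lambda$, so that this fraction is below the decoding radius in (F2). Decoding then recovers $a^*$ in polynomial time, and (F4) gives NP = RP. ∎

## V. Discussion of theoretical properties

Table I summarizes the cost of RGES estimation with size-independent constants. The lower bounds are worst-case statements over networks with suitable fixed constants.

**Table I. Cost of estimation for networks with $n$ nodes.**

| Graphs | Systems | Result |
|---|---|---|
| Any class with Property A | nonlinear | latency $O(1)$, work $O(n)$ |
| Any class without Property A | nonlinear | unbounded latency |
| Any family of expanders | nonlinear | latency $\Omega(\log n)$ |
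| All graphs of a suitable bounded degree | nonlinear | no polynomial time, unless NP = RP |
| Any bounded-degree class | linear, unconstrained | latency $O(1)$, work $O(n)$ |

The last row follows from Lemmas 1 and 3. In that case, $J$ is a quadratic with condition number at most $\nu\ell^2\kappa^2$ in the norm $\|\cdot\|$. A fixed number of gradient steps from (6) therefore achieves $J\le2J^*$, and each step is local. The graph obstruction is thus absent from unconstrained linear estimation.

The lower bounds apply to every estimator, including the auxiliary observer assumed in [1]. That assumption, when combined with uniform constants and real-time evaluation, is therefore strictly stronger than detectability in general. For our networks on classes with Property A, Theorem 1 supplies such an observer.

The results have three limitations.

- The gain $C$ is explicit, and on a lattice of fixed dimension the block size is polynomial in $\nu\ell\kappa/\gamma$. However, our bounds on the numbers of trial points and sweeps are exponential in the block size. Theorem 1 establishes how the effort scales with the network; we make no claim that the parameters (7) are practical.
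- The exchange argument uses additive disturbances and product constraints.
- Theorem 3 counts offline design as part of the running time. It concerns all graphs of a suitable bounded degree, rather than each class without Property A.

## VI. Conclusions

For uniformly detectable Lipschitz networks on graph classes with Property A, optimality on blocks of bounded size implies global near-optimality of the MHE problem. A fixed number of sweeps therefore gives global robust stability with size-independent effort per node, without an auxiliary observer. Property A is exactly the graph condition under which detectability always yields such stability at constant latency. On general bounded-degree graphs, the task is NP-hard under randomized reductions. It remains open how small the blocks and the number of sweeps can be made for particular physical networks.
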